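# When Does Adaptive State Aggregation Settle on the Right Answer?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive state aggregation alternates between sweeps of value iteration and cheap updates on mega-states, which are formed by binning the current cost-to-go values. We ask whether mega-states that have stopped changing can be trusted. We study on-policy evaluation with the aggregated problems solved to completion, a setting in which every fixed aggregation is stable. With one or two sweeps per round, stationary mega-states certify an error proportional to the bin width. With three, the algorithm can return the zero vector forever on a seven-state chain, whatever the bin width. More generally, for any affine combination of the sweeps and any $m$, we give a criterion for spurious cycles of period $m$ that is exact except on its boundary. It follows that $b$ ordinary sweeps guarantee convergence if $\gamma^{2b}+\gamma^2<1$, where $\gamma$ is the discount factor, and do not if $\gamma^{2b}+\gamma^2>1$. With the best combination, $(\ln 3+o(1))/(1-\gamma)$ sweeps per round are necessary and sufficient.

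## 1 Introduction

State aggregation makes a large Markov decision process (MDP) smaller by merging states into mega-states. Merging states with similar cost-to-go works well, but the cost-to-go is the quantity being computed. Chen, Gaebler, Peng, Sun and Ye [1] resolve this circularity by feedback. Their algorithm performs a few sweeps of value iteration, sorts the states into bins of width $\varepsilon$ by their current values, updates the bins as units, and repeats.

They prove a limiting error of at most $2\varepsilon/(1-\gamma)$ when the aggregated phases have bounded length and the step sizes vanish. Under these hypotheses the aggregated updates eventually move the estimate by a negligible amount. A footnote in [1] suggests that an adaptive $\varepsilon$ might permit longer phases.

Once the aggregated phases are long enough to matter, the mega-states determine the values and the values determine the mega-states. This paper asks whether that loop can sustain a wrong answer. If the mega-states stop changing, or begin to repeat, must the values be accurate?

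We answer the question in a setting favorable to the algorithm: the policy is fixed, sampling is on-policy, and each aggregated problem is solved exactly. The answer is governed by one compact subset of the complex plane, which depends only on $\gamma$ and on how the sweeps are combined.

- A wrong stationary aggregation is possible when the set crosses the line $\operatorname{Re}z=1$.
- A wrong cycle of period $m$ is possible when it crosses a tangent to the unit circle at an $m$-th root of unity.
- Convergence is guaranteed when it lies inside the unit circle.

Apart from boundary cases, each condition is necessary and sufficient. We then use the criterion to design the global phase. Averaging the sweeps removes wrong stationary aggregations altogether. Geometric weights guarantee convergence with asymptotically the fewest possible sweeps.

The main difficulty lies in the counterexamples. We are not free to select a bad sequence of partitions, because the algorithm must produce that sequence from its own values, starting at zero. We arrange this using reflections acting on the cyclotomic integers.

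### 1.1 Related literature

For a fixed aggregation, Tsitsiklis and Van Roy [2] prove convergence of the sampled updates. On-policy contraction and the approximation factor $(1-\gamma^2)^{-1/2}$ come from [3, 4], and [5] studies invariant weights for aggregation. For ordinary sweeps, the sufficiency of $\gamma^{2b}+\gamma^2<1$ follows quickly from that factor. Our contributions are the converse, the classification by period, and the treatment of general weights.

On the adaptive side, Bertsekas and Castañon [6] regroup states by Bellman residual and secure convergence with a safeguard. Van der Laan and Kallus [7] solve the aggregated equation on the bins of a given value predictor, which is one round of the loop studied here. They note that their value-error analysis needs a fixed partition. On-policy temporal-difference learning can diverge with a specially built nonlinear approximator [3], and reversibility is known to help [8]. Cycles caused by greedy policy changes are studied in [9]. The cycles here occur with a single policy.

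Aggregation–disaggregation and nonsymmetric two-grid methods have been analyzed with the coarse space held fixed [10, 11], including by Fourier analysis of circulant chains [12]. Testing a frequency condition at roots of unity to exclude cycles of a given period is an idea from digital filter theory [13]. The weights in Theorem 3 are those of the optimal Halpern iteration of Park and Ryu [14], brought to value iteration in [15].

## 2 Preliminaries

### 2.1 Markov decision process

Fixing a policy in a finite MDP leaves a state space $\mathcal S$, a stochastic matrix $P$, a cost vector $r$, and a discount factor $\gamma\in(0,1)$. The Bellman operator is $TV=r+\gamma PV$, and its fixed point is $V^*$. One application of $T$ is a *sweep*.

Let $\mu$ be a stationary distribution of $P$ with full support. We write $\langle f,g\rangle=\sum_s\mu(s)f(s)\overline{g(s)}$ and $\|f\|^2=\langle f,f\rangle$. Jensen's inequality gives $\|Pf\|\le\|f\|$. The chain is *reversible* if $P$ is self-adjoint.

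### 2.2 State aggregation

For a partition $\mathcal P$ of $\mathcal S$ into mega-states, let $\Pi$ replace a function by its $\mu$-average on each mega-state. This is an orthogonal projection.

Following [1], the *$\varepsilon$-binning* of $V$ consists of the nonempty sets
$$\{s:(j-1)\varepsilon\le V(s)-\min V<j\varepsilon\},\qquad j=1,2,\dots$$
Its projection satisfies $\|V-\Pi V\|\le\varepsilon/2$.

## 3 Algorithm design

We first recall what an aggregated phase computes. We then define the adaptive algorithm and state its convergence properties.

### 3.1 A pre-specified aggregation

A *sampled update* of a function $W$ that is constant on mega-states draws one state $s$ from each mega-state $C$, with probability proportional to $\mu(s)$. It then sets
$$W(C)\leftarrow(1-\alpha_t)W(C)+\alpha_t(TW)(s).\tag{1}$$
For doubly stochastic $P$ we take $\mu$ uniform, and (1) is exactly the update of [1]. All our counterexamples are doubly stochastic.

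**Proposition 1** ([2, 3, 4]). *The equation $W=\Pi TW$ has a unique solution $W_{\mathcal P}$, and*
$$\|W_{\mathcal P}-V^*\|\le\frac{\|\Pi V^*-V^*\|}{\sqrt{1-\gamma^2}}.$$
*If $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, the updates (1) converge to $W_{\mathcal P}$ almost surely.*

### 3.2 Value iteration with complete aggregated phases

Fix real weights $w_1,\dots,w_b$ with sum one.

> **Algorithm 1.** Set $W_0=0$. For $k=1,2,\dots$:
> 1. Perform $b$ sweeps and set $V_k=\sum_{j=1}^b w_jT^jW_{k-1}$.
> 2. Let $\mathcal P_k$ be the $\varepsilon$-binning of $V_k$.
> 3. Set $W_k=W_{\mathcal P_k}$.

Putting all the weight on $w_b$ gives *ordinary sweeps*. This is the algorithm of [1] with its aggregated phases run to completion.

Define
$$p(\lambda)=\sum_{j=1}^b w_j\lambda^j,\qquad G(\lambda)=\frac{p(\lambda)(1-\bar\lambda)}{1-\operatorname{Re}\lambda}.$$
The set described in the introduction is the image of the disc $|\lambda|\le\gamma$ under $G$. We measure it by
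$$\kappa=\max_{|\lambda|\le\gamma}|G(\lambda)|,\qquad \kappa_m=\max_{|\lambda|\le\gamma,\ \zeta^m=1}\operatorname{Re}\big(\bar\zeta G(\lambda)\big).$$
Since roots of unity are dense in the circle, $\kappa=\sup_m\kappa_m$.

### 3.3 Convergence

All proofs are in the appendix. A sequence is *$m$-periodic* if shifting it by $m$ leaves it unchanged.

We say that $(\gamma,p)$ *admits a spurious $m$-cycle* if there are a doubly stochastic $P$ with positive entries, a cost $r$, and constants $\varepsilon_0,c>0$ with the following property. For every $\varepsilon\le\varepsilon_0$, Algorithm 1 generates the same $m$-periodic sequence $(\mathcal P_k,W_k)_{k\ge1}$, and $\|W_k-V^*\|\ge c$ for all $k$.

The same sequence then arises if the bin width varies within $(0,\varepsilon_0]$ from round to round. Shrinking $\varepsilon$ adaptively therefore does not help.

**Theorem 1.**

*(a) If $\kappa<1$, then for every chain and every $k$,*
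$$\|W_k-V^*\|\le\sqrt{\frac{1+\gamma}{1-\gamma}}\left(\kappa^k\|V^*\|+\frac{\varepsilon}{2(1-\kappa)}\right).$$
*For reversible chains, the statement holds with $\kappa$ replaced by $\max_{\lambda\in[-\gamma,\gamma]}|p(\lambda)|$.*

*(b) If $\kappa>1$, then $(\gamma,p)$ admits a spurious $m$-cycle for some $m$.*

The next theorem identifies the periods. The case $m=1$ decides whether stationary mega-states can be trusted.

**Theorem 2.** *Let $m\ge1$.*

*(a) Suppose $\kappa_m<1$. On any chain for which $(\mathcal P_k)$ is eventually $m$-periodic, all large $k$ satisfy*
$$\Big(\frac1m\sum_{j=1}^{m}\|W_{k+j}-V^*\|^2\Big)^{1/2}\le\sqrt{\frac{1+\gamma}{1-\gamma}}\;\frac{\varepsilon}{2(1-\kappa_m)}.$$

*(b) If $\kappa_m>1$, then $(\gamma,p)$ admits a spurious $m$-cycle.*

For the simplest weights these criteria are explicit.

**Proposition 2.**

*(a) For ordinary sweeps, $\kappa=\gamma^b/\sqrt{1-\gamma^2}$.*

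*(b) For ordinary sweeps with $b\le2$, we have $\kappa_1<1$ for every $\gamma$. For each $b\ge3$, we have $\kappa_1>1$ when $\gamma$ is close enough to one. For $b=3$ this happens exactly when $\gamma^2>7/8$.*

*(c) For equal weights $w_j=1/b$, we have $\kappa_1<1$ for all $b$ and $\gamma$.*

Write $H=1/(1-\gamma)$. By part (a), ordinary sweeps need $b\sim\frac12H\ln H$ to guarantee convergence. Better weights remove the logarithm, and we can determine the constant that remains.

**Theorem 3.** *Weights $w_j$ proportional to $\gamma^{-2j}$ give*
$$\kappa\le\frac{(1+\gamma)\gamma^b}{1-\gamma^b},$$
*which is less than one if $b\ge H\ln3$. If $b<H\ln3-10H^{2/3}$, every choice of real weights has $\kappa>1$.*

Finally, the spurious cycles do not depend on solving the aggregated problems exactly.

**Proposition 3.** *Take a chain with a spurious $m$-cycle, and step sizes $\alpha_t\in(0,1]$ with $\alpha_t\to0$ and $\sum\alpha_t=\infty$. Replace step 3 of Algorithm 1 by sampled updates started from the bin midpoints, as in [1]. For all but countably many $\varepsilon\le\varepsilon_0$ and every $\eta>0$, the following holds if each phase is long enough, given its index and starting time. With probability at least $1-\eta$, every round $k$ uses the partition $\mathcal P_k$ and ends within $\eta$ of $W_k$.*

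## 4 Examples

**A wrong stationary aggregation.** Take three ordinary sweeps and $\gamma=0.95$. Let $\theta=4\pi/7$, and let $g\approx0.937$ be the positive root of $1+g\cos\theta+g^2\cos2\theta=0$. On $\mathbb Z/7\mathbb Z$, move from $s$ to $s+2$ with probability $g/\gamma$, and otherwise jump to a uniform state. Let $r(s)=\sin(2\pi s/7)$.

With $\lambda=ge^{i\theta}$,
$$(T^30)(s)=\operatorname{Im}\big((1+\lambda+\lambda^2)e^{2\pi is/7}\big).$$
The factor $1+\lambda+\lambda^2$ is purely imaginary, so this is a multiple of $\cos(2\pi s/7)$. Hence $s$ and $-s$ share a bin for every $\varepsilon$. Their costs cancel, so $W_1=0=W_0$, and the algorithm never moves.

**Two sweeps.** The maze experiments of [1] use $b=2$ and $\gamma=0.95$. Here stationary mega-states can be trusted, but alternating ones cannot. The point $\lambda=(2+2i)/3$ lies in the disc and has $G(\lambda)=(-16+8i)/9$, so $\kappa_2\ge16/9$. With complete aggregated phases, guaranteed convergence at this discount takes $23$ ordinary sweeps.

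**One sweep.** For $b=1$ we have $G(\lambda)=(\lambda-|\lambda|^2)/(1-\operatorname{Re}\lambda)$. This gives $\kappa_1=\kappa_2=\gamma$ and $\kappa_4=\gamma/\sqrt{1-\gamma^2}$. Periods one and two are always harmless, while a spurious cycle of period four appears as soon as $\gamma>1/\sqrt2$.

## 5 Discussion

On-policy sampling makes each aggregated problem stable, but it does not stabilize the feedback between values and mega-states. With nonnegative weights, reversibility does, by Theorem 1(a). Without reversibility, a general guarantee costs a number of sweeps proportional to the horizon in every round. A weaker guarantee is cheap: with at most two ordinary sweeps, or any number of averaged ones, an unchanged partition certifies an $O(\varepsilon)$ error.

We have not decided the boundary cases $\kappa=1$ and $\kappa_m=1$. Our cycles use $p(0)=0$, so the lower bound in Theorem 3 does not cover schemes that give weight to the unswept vector $W_{k-1}$. It also does not cover weights that change between rounds. The counterexamples apply to control, since a chain is an MDP with one action. The positive results are for policy evaluation, and extending them to control remains open.

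## A Appendix

### A.1 Preliminaries

Let $R(\lambda)=1/(1-\lambda)$. Then $G=pR/\operatorname{Re}R$, and $\operatorname{Re}R\ge1/(1+\gamma)$ on $|\lambda|\le\gamma$. We also use the identity
$$2\operatorname{Re}(1-\lambda)=1-|\lambda|^2+|1-\lambda|^2.\tag{2}$$

For complex functions $f$ on $\mathcal S$, put
$$\|f\|_*^2=\operatorname{Re}\langle R(\gamma P)f,f\rangle,\qquad K=p(\gamma P)R(\gamma P).$$

**Lemma 1.** *For all $f,g$ and all $\zeta$ with $\zeta^m=1$,*
$$\|f\|^2\le(1+\gamma)\|f\|_*^2,\qquad |\langle Kf,g\rangle|\le\kappa\|f\|_*\|g\|_*,\qquad \operatorname{Re}\big(\bar\zeta\langle Kf,f\rangle\big)\le\kappa_m\|f\|_*^2.$$
*For reversible chains, $\kappa$ may be replaced by $\max_{[-\gamma,\gamma]}|p|$.*

Let $E_k=W_k-V^*$ and $\delta_k=TW_k-W_k=-(I-\gamma P)E_k$. Since $\|\delta_k\|_*^2=\langle E_k,(I-\gamma P)E_k\rangle$,
$$(1-\gamma)\|E_k\|^2\le\|\delta_k\|_*^2\le(1+\gamma)\|E_k\|^2.\tag{3}$$

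We have $V_k-V^*=p(\gamma P)E_{k-1}$, and so $V_k-W_k=R(\gamma P)\delta_k-K\delta_{k-1}$. Let $\Pi_k$ be the projection for $\mathcal P_k$. For $k\ge1$ we have $\Pi_k\delta_k=0$, so $\delta_k$ is orthogonal to both $W_k$ and $\Pi_kV_k$. Taking the inner product with $\delta_k$ and using Lemma 1 gives
$$\|\delta_k\|_*^2-\langle K\delta_{k-1},\delta_k\rangle=\langle V_k-\Pi_kV_k,\delta_k\rangle\le\frac{\varepsilon\sqrt{1+\gamma}}2\,\|\delta_k\|_*.\tag{4}$$

The counterexamples need two more lemmas. For $a\in\mathbb C$, let $\ell_a(u)=\operatorname{Re}(a\bar u)$, the Euclidean inner product in the plane. Let $\Omega_N$ be the set of $N$-th roots of unity.

**Lemma 2.** *Let $N\ge3$ and $|\lambda|<\gamma\cos(\pi/N)$. Let $X$ be a nonempty finite subset of the unit circle with $\Omega_NX=X$. There is a doubly stochastic matrix $Q$ on $X$ with positive entries such that $\gamma Q\ell_a=\ell_{\lambda a}$ for all $a$. The mean of $\ell_a^2$ over $X$ is $|a|^2/2$.*

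**Lemma 3.** *Let $|\zeta|=1$ and $\zeta\ne1$, and suppose $\operatorname{Re}(\bar\zeta G)>1$ somewhere in $|\lambda|<\gamma$. Then there are $\lambda$ with $|\lambda|<\gamma$, a rational $\tau>0$, and a real transcendental $x$ such that*
$$p(\lambda)R(\lambda)=\zeta\,(\tau+\operatorname{Re}R(\lambda))(1+ix).$$

### A.2 Proof of Theorem 1

By (4) and Lemma 1,
$$\|\delta_k\|_*\le\kappa\|\delta_{k-1}\|_*+\varepsilon\sqrt{1+\gamma}/2.$$
Iterating and applying (3), with $E_0=-V^*$, proves (a). Part (b) follows from Theorem 2(b), because $\kappa=\sup_m\kappa_m$. ∎

### A.3 Proof of Theorem 2(a)

The partition $\mathcal P_k$ determines $W_k$, so $\delta_k$ is eventually $m$-periodic. For large $k$, write $\delta_k=\sum_{\zeta^m=1}\zeta^kf_\zeta$. Summing over one period,
$$\frac1m\sum_k\|\delta_k\|_*^2=\sum_\zeta\|f_\zeta\|_*^2=:A^2.$$
Likewise, by Lemma 1,
$$\frac1m\sum_k\langle K\delta_{k-1},\delta_k\rangle=\sum_\zeta\operatorname{Re}\big(\bar\zeta\langle Kf_\zeta,f_\zeta\rangle\big)\le\kappa_mA^2.$$
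Averaging (4) and using Cauchy–Schwarz gives $(1-\kappa_m)A^2\le A\,\varepsilon\sqrt{1+\gamma}/2$. Now apply (3). ∎

### A.4 Proof of Theorem 2(b)

By continuity, there is $\zeta$ with $\zeta^m=1$ such that $\operatorname{Re}(\bar\zeta G)>1$ somewhere in the open disc $|\lambda|<\gamma$.

**The case $\zeta=1$.** Since $G(0)=0$, some $\lambda$ in the open disc has $\operatorname{Re}G(\lambda)=1$. Equivalently, $(1-p(\lambda))R(\lambda)=i\beta$ with $\beta$ real.

Take $\mathcal S=\Omega_N$ with $N$ large, $P=Q$ from Lemma 2, and $r=\ell_i$. Then $r(u)=\operatorname{Im}u$, and
$$V_1=(I-p(\gamma P))R(\gamma P)r=\ell_{-\beta}.$$
Thus $V_1(u)=-\beta\operatorname{Re}u$, so every bin is closed under conjugation. Hence $\Pi_1r=0$ and $W_1=0$. By induction $W_k=0$ for all $k$, whereas $V^*\ne0$. For small $\varepsilon$ the bins are the level sets of $V_1$, so they do not depend on $\varepsilon$.

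**The case $\zeta\ne1$.** We build a chain on which the error rotates by $\zeta$ in each round.

*Step 1: parameters.* Take $\lambda,\tau,x$ from Lemma 3, and put
$$z=\frac{R(\lambda)}{\tau+\operatorname{Re}R(\lambda)},\qquad z_k=\zeta^kz,\qquad e_k=\zeta^k(1+ix).$$
Lemma 3 says that
$$p(\lambda)z_{k-1}=e_k.\tag{5}$$
Since $\lambda R(\lambda)=R(\lambda)-1$, both $(1+\tau)(1-\lambda)z$ and $1-\operatorname{Re}(\lambda z)$ equal $(1+\tau)/(\tau+\operatorname{Re}R(\lambda))$. Therefore
$$(1+\tau)z=1+i\operatorname{Im}(\lambda z)+\tau\lambda z.\tag{6}$$

Choose a multiple $N\ge3$ of $m$ with $|\lambda|<\gamma\cos(\pi/N)$. Let $D$ be the dihedral group consisting of the maps $u\mapsto\omega u$ and $u\mapsto-\omega\bar u$, for $\omega\in\Omega_N$. It contains the reflection $\sigma_k(u)=-\zeta^{2k}\bar u$, which negates $\zeta^k$ and fixes $i\zeta^k$.

The map $\pi_k(v)=\sigma_k(v)-2\zeta^k$ is an involution, and for every real $y$,
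$$\sigma_k\big(v+\zeta^k(1+iy)\big)=\pi_k(v)+\zeta^k(1+iy).\tag{7}$$

*Step 2: labels.* Let
$$F_L=\Big\{\sum_{j=0}^{m-1}n_j\zeta^j:\ n_j\in\mathbb Z,\ |n_j|\le L\Big\}.$$
This set is invariant under negation, conjugation, and multiplication by $\zeta$. Its size is at most $(2L+1)^m$, which grows subexponentially. Hence some $L\ge2$ satisfies $|F_L|<(1+\tau)|F_{L-2}|$. Fix $F=F_L$, and define
$$M_k=\{v\in F:\pi_k(v)\in F\}.$$
Then $M_k=\zeta^kM_0\supseteq F_{L-2}$. So $n=|M_k|$ does not depend on $k$, and $(1+\tau)n-|F|$ is a positive rational. Choose positive integers $d,d'$ with
$$d\big((1+\tau)n-|F|\big)=3d'.$$

Form a multiset $\mathcal L$ of complex *labels*. It contains $d$ copies of each element of $F$, together with $d'$ copies of $y_0+2y_1$ and $2d'$ copies of $y_0-y_1$. We call the last two labels *spare*, and we will choose them outside $F$. Then $|\mathcal L|=d(1+\tau)n$, so exactly a fraction $1/(1+\tau)$ of the labels lie in $M_k$.

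The elements of $F$ sum to zero, so the mean label is $3d'y_0/|\mathcal L|$. Choose $y_0$ to make this mean equal to $-z$. Next choose $y_1$ so large that, for every $k$,
$$|y_0+2y_1+e_k|>|y_0-y_1+e_k|>\max_{v\in F}|v+e_k|.$$
By keeping $y_1$ off finitely many lines, we also ensure that no reflection in $D$ fixes $y_0+2y_1+e_k$ or $y_0-y_1+e_k$.

*Step 3: coincidences.* We claim that, for labels $v,v'$ and $g\in D$, the equation
$$g(v+e_k)=v'+e_k\tag{8}$$
holds in exactly two situations:

- $g=\mathrm{id}$ and $v'=v$;
- $g=\sigma_k$, $v\in M_k$, and $v'=\pi_k(v)$.

Both situations give (8), the second by (7). Conversely, assume (8). If either label is spare, comparing moduli gives $v=v'$, and the choice of $y_1$ then gives $g=\mathrm{id}$.

If $v,v'\in F$, then (8) reads
$$x\big(g(i\zeta^k)-i\zeta^k\big)=v'+\zeta^k-g(v+\zeta^k).$$
The right side and the coefficient of $x$ are algebraic, while $x$ is transcendental. So $g$ fixes $i\zeta^k$. The only orthogonal maps of the plane that do so are the identity and $\sigma_k$. The claim now follows from (7).

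*Step 4: the chain.* Choose a unit complex number $u_0$ that is fixed by no reflection in $D$, and such that $a\mapsto\ell_a(u_0)$ is injective on the finite set of all points $g(v+e_k)$. Only finitely many $u_0$ are excluded. Put $X=Du_0$, and take $Q$ from Lemma 2.

The state space is $\mathcal S=X\times\mathcal L$, with copies of a label counted as distinct. Define
$$P\big((u,v),(u',v')\big)=\frac{Q(u,u')}{|\mathcal L|},\qquad V^*(u,v)=\ell_v(u),\qquad r=(I-\gamma P)V^*.$$
The matrix $P$ is doubly stochastic with positive entries. If $f(u,v)=\ell_{a(v)}(u)$ and $a$ has mean $\hat a$ over $\mathcal L$, then
$$\big((\gamma P)^jf\big)(u,v)=\ell_{\lambda^j\hat a}(u)\qquad(j\ge1).\tag{9}$$

Consider the function $(u,v)\mapsto\ell_{v+e_k}(u)$. Because $\ell_a(gu_0)=\ell_{g^{-1}a}(u_0)$, it takes equal values at $(gu_0,v)$ and $(g'u_0,v')$ exactly when $g'g^{-1}(v+e_k)=v'+e_k$. By Step 3, its level sets are as follows.

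- For $v\notin M_k$, the copies of $(u,v)$ form a level set.
- For $v\in M_k$, the $d$ copies of $(u,v)$ and the $d$ copies of $(\sigma_ku,\pi_kv)$ together form a level set.

Call this partition $\mathcal Q_k$. Let $\varepsilon_0>0$ be the least gap between distinct values of the function, minimized over one period of $k$.

*Step 5: the trajectory.* Let $\varepsilon\le\varepsilon_0$. We show by induction that $E_k(u,v)=\ell_{a_k(v)}(u)$, where $a_k$ has mean $z_k$. For $k=0$ this holds with $a_0(v)=-v$.

Assume it holds for $k-1$. By (9), (5), and $p(0)=0$, we have $V_k(u,v)=\ell_{v+e_k}(u)$. Hence $\mathcal P_k=\mathcal Q_k$. Define
$$a_k(v)=\begin{cases}\zeta^k\big(1+i\operatorname{Im}(\lambda z)\big),&v\in M_k,\\ \lambda z_k,&v\notin M_k,\end{cases}\qquad W(u,v)=\ell_{v+a_k(v)}(u).$$
By (6), the mean of $a_k$ is $z_k$. By (7), $W$ is constant on the sets of $\mathcal Q_k$. By (9),
$$(TW-W)(u,v)=\ell_{\lambda z_k-a_k(v)}(u)=\begin{cases}\big(\operatorname{Re}(\lambda z)-1\big)\,\ell_{\zeta^k}(u),&v\in M_k,\\0,&v\notin M_k.\end{cases}$$
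Since $\ell_{\zeta^k}(\sigma_ku)=-\ell_{\zeta^k}(u)$, this residual averages to zero on every mega-state. Thus $W=\Pi_kTW$, and uniqueness gives $W_k=W$. This completes the induction.

The sequence $(\mathcal P_k,W_k)_{k\ge1}$ is $m$-periodic and does not depend on $\varepsilon$. By Lemma 2, $\|E_k\|^2$ is half the mean of $|a_k|^2$, which is at least $|z|^2/2>0$. ∎

### A.5 Proof of Theorem 3

**Upper bound.** On $|\lambda|=\gamma$ we have $|1-\lambda/\gamma^2|=|1-\lambda|/\gamma$. Summing geometric series gives
$$|1-\lambda|\,\Big|\sum_{j=1}^b(\lambda/\gamma^2)^j\Big|\le1+\gamma^{-b},\qquad\sum_{j=1}^b\gamma^{-2j}=\frac{\gamma^{-2b}-1}{1-\gamma^2}.$$
Hence $|(1-\lambda)p(\lambda)|\le(1-\gamma^2)\gamma^b/(1-\gamma^b)$ on the circle, and also on the disc by the maximum principle. Dividing by $1-\operatorname{Re}\lambda\ge1-\gamma$ gives the stated bound on $\kappa$. If $b\ge H\ln3$, then $\gamma^b\le1/3$, so $\kappa\le(1+\gamma)/2<1$.

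**Lower bound.** We first show that every polynomial $q$ of degree less than $n$ with $q(1)=1$ satisfies
$$B:=\max_{|\lambda|=\gamma}|(1-\lambda)q(\lambda)|\ge\frac{(1-\gamma^2)\gamma^n}{1-\gamma^n}.\tag{10}$$
This is a polynomial form of the residual lower bound in [14].

Let $\lambda_1,\dots,\lambda_n$ be the roots of $\lambda^n+\gamma^n$. Lagrange interpolation gives
$$1=\sum_j\frac{(1+\gamma^n)\,q(\lambda_j)}{n\lambda_j^{n-1}(1-\lambda_j)}\le\frac{B(1+\gamma^n)}{\gamma^{n-1}}\cdot\frac1n\sum_j|R(\lambda_j)|^2.$$
The logarithmic derivative of $\lambda^n+\gamma^n$ at $1$ shows that $\frac1n\sum_jR(\lambda_j)=1/(1+\gamma^n)$. By (2), $(1-\gamma^2)|R|^2=2\operatorname{Re}R-1$ on the circle. Therefore
$$\frac1n\sum_j|R(\lambda_j)|^2=\frac{1-\gamma^n}{(1+\gamma^n)(1-\gamma^2)},$$
and (10) follows.

Now suppose $\kappa\le1$, so that $|(1-\lambda)p(\lambda)|\le\operatorname{Re}(1-\lambda)$ on the disc. This constraint is weak away from $\lambda=\gamma$, so we multiply $p$ by a polynomial that is small there. Let
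$$L=\lceil H^{2/3}\rceil,\qquad g(\lambda)=\Big(\frac1L\sum_{j=0}^{L-1}\lambda^j\Big)^2.$$
On the circle, $|g|\le1$ and $|g|\le4/(L^2|1-\lambda|^2)$. By (2),
$$|(1-\lambda)p(\lambda)g(\lambda)|\le\frac{1-\gamma^2}2+\frac2{L^2}\le\frac{1-\gamma^2}2(1+\beta),\qquad\beta=4H^{-1/3}.$$

Apply (10) to $q=pg$ with $n=b+2L$. This gives $2\gamma^n/(1-\gamma^n)\le1+\beta$, and so
$$\gamma^n\le\frac{1+\beta}{3+\beta}\le\frac{e^\beta}{3}.$$
Since $\ln(1/\gamma)\le1/(H-1)$, we obtain $n\ge(H-1)(\ln3-\beta)$. Consequently,
$$b\ge H\ln3-6H^{2/3}-2-\ln3\ge H\ln3-10H^{2/3}.\qquad∎$$

### A.6 Proof of Proposition 2

On $|\lambda|=\rho<1$, identity (2) and the arithmetic–geometric mean inequality give
$$\operatorname{Re}(1-\lambda)\ge\sqrt{1-\rho^2}\,|1-\lambda|,$$
with equality when $\operatorname{Re}\lambda=\rho^2$. For ordinary sweeps, the maximum of $|G|$ on this circle is therefore $\rho^b/\sqrt{1-\rho^2}$. This increases with $\rho$, which proves (a).

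For the other parts, note that $1-\operatorname{Re}G$ has the same sign as $\operatorname{Re}((1-p)R)$.

For ordinary sweeps, $(1-p)R=\sum_{j=0}^{b-1}\lambda^j$. This has positive real part on the open unit disc if $b\le2$. At $\lambda=e^{i\theta}$ its real part is
$$\frac12+\frac{\sin((b-\frac12)\theta)}{2\sin(\theta/2)}.$$
For $b\ge3$ this is negative at $\theta=3\pi/(2b-1)$, and hence also at nearby points inside the unit disc. For $b=3$ the real part equals $\frac78-|\lambda|^2+2(\operatorname{Re}\lambda+\frac14)^2$. This proves (b).

For equal weights, $(1-p)R=\sum_{j=0}^{b-1}(1-j/b)\lambda^j$. Nonnegativity of the Fejér kernel shows that its real part is at least $1/2$ on the unit circle, and hence on the disc. This proves (c). ∎

### A.7 Proof of Proposition 3

The exact trajectory contains finitely many distinct vectors $V_k$. Exclude the countably many $\varepsilon$ for which some $V_k(s)-\min V_k$ is a positive integer multiple of $\varepsilon$. The $\varepsilon$-binning is then constant near each $V_k$. So there is $\eta'\in(0,\eta)$ such that, whenever round $k-1$ ends within $\eta'$ of $W_{k-1}$, round $k$ uses $\mathcal P_k$.

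Condition on such a history. The starting midpoints are uniformly bounded. The updates (1) do not increase $\max\{\|W\|_\infty,\|r\|_\infty/(1-\gamma)\}$, so the sampling noise is uniformly bounded as well.

Let $\Delta_t$ be the current iterate minus $W_k$. The conditional mean of $\Delta_{t+1}$ is $(1-\alpha_t)\Delta_t+\alpha_t\gamma\Pi_kP\Delta_t$. Hence, for a constant $C$,
$$\mathbb E\|\Delta_{t+1}\|^2\le\big(1-(1-\gamma)\alpha_t\big)\,\mathbb E\|\Delta_t\|^2+C\alpha_t^2.$$
Since $\alpha_t\to0$ and $\sum\alpha_t=\infty$, this forces $\mathbb E\|\Delta_t\|^2\to0$, uniformly over the history. Every sufficiently long phase therefore ends within $\eta'$ of $W_k$ with conditional probability at least $1-\eta2^{-k}$. A union bound over $k$ finishes the proof. ∎

### A.8 Proofs of the lemmas

**Proof of Lemma 1.** We use Sz.-Nagy's dilation theorem [16]. For a contraction $P$ on a Hilbert space, there is a unitary $U$ on a larger Hilbert space such that $\langle P^jf,g\rangle=\langle U^jf,g\rangle$ for all $j\ge0$ and all $f,g$ in the original space.

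By power series, $\langle\varphi(\gamma P)f,g\rangle=\langle\varphi(\gamma U)f,g\rangle$ for $\varphi=R$ and for $\varphi=pR$. The operator $\gamma U$ is normal, with spectrum in $|\lambda|\le\gamma$. Define $Y=(\operatorname{Re}R)^{1/2}(\gamma U)$ by the continuous functional calculus. Since $pR=G\operatorname{Re}R$,
$$\|f\|_*=\|Yf\|,\qquad\langle Kf,g\rangle=\langle G(\gamma U)Yf,Yg\rangle.$$
The three inequalities follow from the pointwise bounds $\operatorname{Re}R\ge1/(1+\gamma)$, $|G|\le\kappa$, and $\operatorname{Re}(\bar\zeta G)\le\kappa_m$.

For a reversible chain, use $P$ itself in place of $U$. The spectrum of $\gamma P$ lies in $[-\gamma,\gamma]$, where $G=p$. ∎

**Proof of Lemma 2.** The convex hull of $\Omega_N$ contains the disc of radius $\cos(\pi/N)$. So $\bar\lambda/\gamma=\theta\sum_\omega\nu(\omega)\omega$ for some $\theta\in(0,1)$ and some probability distribution $\nu$ on $\Omega_N$.

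Let $Q$ multiply the current point by $\omega\sim\nu$ with probability $\theta$, and otherwise jump to a uniform point of $X$. This matrix is doubly stochastic with positive entries. Both $u$ and $u^2$ have mean zero over $X$, since $N\ge3$. The first fact gives $\gamma\sum_{u'}Q(u,u')u'=\bar\lambda u$, and hence $\gamma Q\ell_a=\ell_{\lambda a}$. The second gives the mean of $\ell_a^2$. ∎

**Proof of Lemma 3.** Put $f=\bar\zeta pR$ and $h=f-R$. By hypothesis, the open set
$$O=\{\lambda:|\lambda|<\gamma,\ \operatorname{Re}h(\lambda)>0\}$$
is nonempty. On $O$ we have $\operatorname{Re}f>0$, so the map $\lambda\mapsto(\operatorname{Re}h,\arg f)$ is smooth there. Its Jacobian determinant is $\operatorname{Re}\big(h'\,\overline{f'/f}\big)$.

If this determinant vanished throughout $O$, the rational function $h'f/f'$ would be purely imaginary on an open set, and hence constant. But $p(1)=1$ and $\zeta\ne1$, so $f$ and $h$ both have simple poles at $1$. Then $h'f/f'$ also has a pole at $1$, a contradiction.

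By the inverse function theorem, the image of $O$ contains an open set. Choose $\lambda\in O$ such that $\tau=\operatorname{Re}h(\lambda)$ is rational and $x=\tan\arg f(\lambda)$ is transcendental. Then $f(\lambda)=(\tau+\operatorname{Re}R(\lambda))(1+ix)$, as required. ∎
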